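\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\setlist[enumerate,1]{label=\roman*)}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\d}{\mathop{}\!\mathrm{d}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\cc}{\mathfrak{c}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Anomalous Convergence Rates of Wasserstein Gradient Flows for Coulomb-Regularized $f$-Divergences}
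\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
If an $f$-divergence is regularized by a squared maximum mean discrepancy, its Wasserstein gradient flow can be started outside the support of the target.
Such flows are observed to converge sublinearly, but the rate $1/t$ has been derived only under an assumption on the trajectory.
We determine the true rate for the Coulomb kernel on $\R^d$, $d\ge3$.
For a target that is bounded above and below on a smooth connected support $S$, an initial density with some mass away from $S$, and a small regularization parameter $\lambda$, the objective is asymptotic to a positive multiple of $t^{-2\kappa}$, where
\[
\kappa=\frac{\lambda f''(1)\capa(S)}{1+\lambda f''(1)\capa(S)}
\]
and $\capa$ is the Newtonian capacity.
The cause is a self-similar cloud of outliers.
Because of this cloud, the flow converges weakly to the target while its Wasserstein distance to the target tends to infinity.
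In contrast, the flow of the tight variational formulation decays with an exponent that is bounded below in terms of the dimension alone.
No symmetry and no condition on the trajectory are assumed.
The results are global for entropy functions of sufficient growth, including all Tsallis entropies of order at least two, and local for the Kullback-Leibler divergence.
\end{abstract}

%--------------------------------------------------------------------------
\section{Introduction}
%--------------------------------------------------------------------------
An $f$-divergence $D_f(\mu\mid\nu)$ gives no direction in which to move mass that lies outside the support of the target $\nu$.
To overcome this, Stein, Neumayer, Rux and Steidl \cite{SNRS} studied the Moreau envelope
\begin{equation}\label{eq:D}
D_{f,\nu}^\lambda(\mu)\coloneqq\min_{\sigma}\Bigl\{D_f(\sigma\mid\nu)+\frac1{2\lambda}d_K(\mu,\sigma)^2\Bigr\},\qquad\lambda>0,
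\end{equation}
where $d_K$ is the maximum mean discrepancy (MMD) of a kernel $K$.
In the \emph{standard} formulation, $\sigma$ ranges over all non-negative measures.
In the \emph{tight} formulation, it ranges over probability measures.
For smooth kernels, they showed that both versions have unique Wasserstein gradient flows $(\gamma_t)_t$.
Their experiments suggest that the flows converge sublinearly, that Tsallis-$\alpha$ entropies with $\alpha>1$ do better than the Kullback-Leibler (KL) entropy, and that the tight flow leaves fewer outliers.
They name a proof of the rate and the treatment of Coulomb kernels as open tasks.

In this paper, we determine the rate for the Coulomb kernel on $\R^d$, $d\ge3$.
It differs from the rate $1/t$ of the conditional results in the literature, and its exponent varies continuously with the data.
Our first contribution concerns arbitrary bounded, compactly supported target densities.
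For these, both flows converge weakly to $\nu$, for every $\lambda$ and every bounded initial density with finite second moment (Theorem~\ref{thm:conv}).
Now suppose that $\lambda$ is small and that the initial density has some mass away from the target, as any Gaussian does.
Then the objective of the standard flow decays no faster than $t^{-C\lambda}$, and $W_1(\gamma_t,\nu)\to\infty$ (Theorem~\ref{thm:lower}).
In particular, this gradient flow diverges in the metric that defines it.

Our second and main contribution is the exact asymptotics (Theorem~\ref{thm:main}).
If, in addition, $\nu$ is bounded below on a smooth connected support $S$, then the standard flow satisfies
\begin{equation}\label{eq:intro}
D_{f,\nu}^\lambda(\gamma_t)\sim C_1t^{-2\kappa},\qquad
W_2(\gamma_t,\nu)^2\sim C_2t^{\frac{2-(d+2)\kappa}{d}},\qquad
\kappa=\frac{\lambda f''(1)\capa(S)}{1+\lambda f''(1)\capa(S)}
\end{equation}
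with $C_1,C_2>0$.
The exponent depends on the target only through the capacity of its support, and it vanishes as $\lambda\to0$.
For the same targets and every $\lambda$, the objective of the tight flow is $O(t^{-c_d})$, where $c_d>0$ depends only on $d$.

The mechanism is electrostatic.
The minimizer $\sigma$ in \eqref{eq:D} is a charge that attracts $\mu$.
If outliers of total mass $m$ are far away, the standard formulation lets $\sigma$ lower its mass instead of attracting them with full strength, and only the net charge $\kappa m$ remains near $S$.
Meanwhile, self-repulsion dilutes the outliers to density $1/t$ in suitable time units.
They therefore return at the rate $\dot m=-\kappa m/t$.
To turn this into a proof, we must show that the mass near $S$ behaves like a conductor at \emph{all} late times, that it emits nothing, and that the cloud of outliers surrounds it without gaps.

\subsection{Related work}
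For the KL divergence, \eqref{eq:D} is the KALE functional of Glaser et al.\ \cite{GAG}, up to a factor.
Following the analysis of MMD flows in \cite{AKSG}, they obtain the rate $1/t$ under an a priori bound along the flow.
As noted in \cite{SNRS}, this bound fails for disjoint supports.
For the $\chi^2$-divergence, Chen et al.\ \cite{CMGKGS} prove exponential decay up to a barrier term, assuming a Poincar\'e inequality and regularity along the flow.
The extension to all Moreau envelopes is posed again in \cite{Chen}.
The tight formulation goes back to \cite{RRGP}.

More is known for the pure MMD, where $\sigma=\nu$ is fixed.
On compact domains, exponential convergence of Coulomb flows to positive targets was shown by Boufad\`ene and Vialard \cite{BV} and by Chizat et al.\ \cite{CCCF}.
The latter also prove qualitative convergence to bounded targets on the torus.
Further results on Coulomb discrepancies are due to Chodron de Courcel and Rosenzweig \cite{CR}.
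Lin and Rigollet \cite{LR} obtain the rate $o(1/t)$ for smooth kernels and uniform targets on closed manifolds.
For energy kernels on $\R^d$, Rosenzweig et al.\ \cite{RSW} show that no decay estimate is uniform in the initial distance to the target.
That obstruction is a waiting time, whereas \eqref{eq:intro} describes the tail of a single trajectory.
The dependence of the exponent on $\lambda$ and $f$ comes from the variable mass of $\sigma$ and has no counterpart in these works.

Without a target, our equation describes Newtonian repulsion.
For this equation, the density bound $1/t$ is classical \cite{LZ}, and Bertozzi et al.\ \cite{BLL} proved convergence to an expanding uniform ball.
Our outliers form such a ball around a sink whose strength is coupled to their mass, which leads to self-similarity of the second kind \cite{Bar}.
Second moments and rearrangement inequalities were combined to prove convergence to a ball in \cite{CKY}, for a different equation.
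Our well-posedness argument is that of Loeper \cite{Loe}.

\subsection{Outline of the paper}
Section~\ref{sec:prelim} recalls facts from potential theory.
In Section~\ref{sec:flow}, we introduce the regularized divergences for the Coulomb kernel and construct their flows.
Section~\ref{sec:out} describes the outliers under the hypothesis that the target absorbs them.
In Section~\ref{sec:general}, we prove convergence and the lower bound for general targets.
The exact rate is derived in Section~\ref{sec:exact}, and Section~\ref{sec:concl} states what remains open.

%--------------------------------------------------------------------------
\section{Potential Theory of the Coulomb Kernel}\label{sec:prelim}
%--------------------------------------------------------------------------
This section fixes the notation and lists standard facts, for which we refer to \cite{GT,Lan,LL}.
Throughout, $d\ge3$, and we identify absolutely continuous measures with their densities.
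We write $B(x,r)$ for closed balls, $B_r\coloneqq B(0,r)$, $\omega\coloneqq|B_1|$, and $\partial_r$ for the radial derivative.
The positive constants $c_d,C_d$ depend only on $d$.
Unless stated otherwise, $c$, $C$ and $O(\cdot)$ may depend on all data, but never on time.
All of them may change from line to line.

The \emph{Coulomb kernel} and its field are
\[
K(x)\coloneqq\frac{|x|^{2-d}}{d(d-2)\omega},\qquad k(x)\coloneqq-\nabla K(x)=\frac{x}{d\omega|x|^d},
\]
so that $-\Delta K=\delta_0$.
The associated Hilbert space is $\HH\coloneqq\{v\in L^{2d/(d-2)}:\nabla v\in L^2\}$ with norm $\|v\|_\HH\coloneqq\|\nabla v\|_2$.
The kernel mean embedding $\eta\mapsto K*\eta$ is bounded from $L^{2d/(d+2)}$ to $\HH$ and satisfies $\langle K*\eta,v\rangle_\HH=\int v\eta$.
The MMD is $d_K(\mu,\sigma)\coloneqq\|K*(\mu-\sigma)\|_\HH$.

For $\eta\in L^1\cap L^\infty$, the potential $K*\eta$ is continuous and vanishes at infinity.
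Its gradient is bounded, log-Lipschitz and belongs to $W^{1,2}$.
The bathtub principle gives
\begin{equation}\label{eq:bath}
\int|x-y|^{-b}|\eta(y)|\d y\le C_d\|\eta\|_\infty^{b/d}\|\eta\|_1^{1-b/d},\qquad 0<b\le d-1.
\end{equation}
Interior estimates for the Poisson equation and the Sobolev inequality show for $v\in\HH$ that
\begin{equation}\label{eq:local}
r^{-1}|v(x)|+|\nabla v(x)|\le C_d\bigl(r\|\Delta v\|_{L^\infty(B(x,r))}+r^{-d/2}\|v\|_\HH\bigr).
\end{equation}
Optimizing over $r$, we get
\begin{equation}\label{eq:interp}
\|v\|_\infty\le C_d\|\Delta v\|_\infty^{\frac{d-2}{d+2}}\|v\|_\HH^{\frac4{d+2}},\qquad
\|\nabla v\|_\infty\le C_d\|\Delta v\|_\infty^{\frac d{d+2}}\|v\|_\HH^{\frac2{d+2}}.
\end{equation}
If $\eta$ is a non-negative measure on $B_1$ with mass $Q$, then $U=K*\eta$ satisfies
\begin{equation}\label{eq:pos}
U\ge c_dQ\ \text{ on }B_1,\qquad\partial_rU\le0\ \text{ outside }B_1,\qquad\partial_rU\le-c_dQ\ \text{ on }\partial B_2.
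\end{equation}

Finally, let $S\subset B_1$ be the closure of a domain with $C^2$ boundary.
Its \emph{capacity} is
\[
\cc=\capa(S)\coloneqq\min\{\|v\|_\HH^2:v\in\HH,\ v=1\text{ on }S\}.
\]
The minimizer is the \emph{equilibrium potential} $h=K*\pi$, where $\pi$ is a non-negative measure on $S$ with mass $\cc$.
It satisfies $0\le h\le\min(1,|x|^{2-d})$.

%--------------------------------------------------------------------------
\section{Coulomb-Regularized \texorpdfstring{$f$}{f}-Divergences and Their Flows}\label{sec:flow}
%--------------------------------------------------------------------------
First, we carry the Moreau envelope description of \cite{SNRS} over to the Coulomb kernel.
Then we construct the flow and bound its density uniformly in time.

\subsection{Regularized \texorpdfstring{$f$}{f}-Divergences}
The next two assumptions hold throughout, except in Corollary~\ref{cor:KL}, where the first one is relaxed.

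\begin{assumption}\label{ass:f}
The entropy function $f\in C^1([0,\infty))$ is strictly convex and $C^3$ near $1$, with $f(1)=f'(1)=0$ and $f''(1)>0$.
Further, $\liminf_{z\to\infty}f(z)/z^\alpha>0$ for some $\alpha>\frac{2d}{d+2}$.
\end{assumption}

\begin{assumption}\label{ass:data}
The target $\nu$ and the initial measure $\mu_0$ are bounded probability densities, $S\coloneqq\supp\nu\subset B_1$, and $\mu_0$ has finite second moment.
\end{assumption}

Assumption~\ref{ass:f} covers the Tsallis entropies $f_\alpha(z)=(z^\alpha-\alpha z+\alpha-1)/(\alpha-1)$ with $\alpha>\frac{2d}{d+2}$, for which $f_\alpha''(1)=\alpha$.
The inclusion $S\subset B_1$ is a normalization: a dilation by $r$ replaces $\lambda$ by $r^{2-d}\lambda$, rescales time and preserves $\lambda\capa(S)$.

We have $D_f(\rho\nu\mid\nu)=\int f(\rho)\d\nu$, and $D_f(\sigma\mid\nu)=\infty$ unless $\sigma\ll\nu$.
Let $g\coloneqq(f^*)'$ be the inverse of $f'$, extended by zero on $(-\infty,f'(0)]$.
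It is continuous and non-decreasing, with
\begin{equation}\label{eq:g}
g(r)\le C(1+|r|)^{\frac1{\alpha-1}},\qquad g(r)=1+\frac r{f''(1)}+O(r^2)\quad\text{as }r\to0.
\end{equation}
We use the symbol $D_{f,\nu}^\lambda$ for both formulations and set $E\coloneqq\lambda D_{f,\nu}^\lambda$.
Choosing $\sigma=\nu$ shows that $E(\mu)\le\frac12d_K(\mu,\nu)^2$.

\begin{lemma}\label{lem:moreau}
Let $\mu$ be a bounded probability density.
Then \eqref{eq:D} has a unique minimizer $\sigma$, and $\phi\coloneqq K*(\mu-\sigma)$ has the following properties.
\begin{enumerate}
\item As a function of $K*\mu\in\HH$, the value $E(\mu)$ is Fr\'echet differentiable. Its gradient is $\phi$ and is $1$-Lipschitz.
\item We have $\sigma=g((\phi-\bar\phi)/\lambda)\,\nu$ with a constant $\bar\phi$.
In the standard case, $\bar\phi=0$ and $\phi\ge\lambda f'(0)$.
In the tight case, $\min_S\phi\le\bar\phi\le\max_S\phi$.
\item Given $E_0$ and $A_0\ge1$, there is $A\ge A_0$ such that $E(\mu)\le E_0$ and $\|\mu\|_\infty\le2A$ imply $\|\sigma\|_\infty\le A$.
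We can take $A=C\max(1,\lambda^{-C})$ with $C$ independent of $\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
i) Set $G(K*\sigma)\coloneqq\lambda D_f(\sigma\mid\nu)$ for admissible $\sigma$, and $G\coloneqq\infty$ elsewhere on $\HH$.
The admissible $\sigma$ with $D_f(\sigma\mid\nu)\le C$ form a bounded, closed and convex subset of $L^\alpha(B_1)$.
Its image in $\HH$ is weakly compact.
Hence $G$ is proper, convex and lower semicontinuous, and $E$ is its Moreau envelope.
The claim follows from \cite[Chap.~12]{BC}.

ii) The optimality condition $\phi\in\partial G(K*\sigma)$ says that $\rho=\sigma/\nu$ minimizes $\int(\lambda f(\rho)-\phi\rho)\d\nu$ among admissible densities.
Since $\phi\le K*\mu$ is bounded above, $g((\phi-\bar\phi)/\lambda)$ is bounded for each $\bar\phi$.
It minimizes $\lambda f(\rho)-(\phi-\bar\phi)\rho$ pointwise.
In the tight case, choose $\bar\phi$ by continuity so that its $\nu$-integral is one.
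This proves the formula.
In particular, $\sigma$ is bounded and $\phi$ is continuous.
The bounds on $\bar\phi$ hold because $g(r)-1$ has the sign of $r$.
In the standard case, $\sigma$ vanishes on the bounded open set $\{\phi<\lambda f'(0)\}$.
Thus $\phi$ is superharmonic there, and the set is empty by the minimum principle.

iii) Let $M\coloneqq\max(2A,\|\sigma\|_\infty)$.
From $\|\phi\|_\HH^2\le2E_0$, \eqref{eq:interp} and \eqref{eq:g}, we get
\[
\|\sigma\|_\infty\le\|\nu\|_\infty\,g(2\|\phi\|_\infty/\lambda)\le C\bigl(1+\lambda^{-1}M^{\frac{d-2}{d+2}}\bigr)^{\frac1{\alpha-1}}.
\]
Since $\alpha-1>\frac{d-2}{d+2}$, the right-hand side is at most $M/2$ for a suitable $A$ of the stated form.
Then $M=2A$ and $\|\sigma\|_\infty\le A$.
\end{proof}

From now on, $E_0\coloneqq\frac12d_K(\mu_0,\nu)^2$, and $A$ is the constant belonging to $E_0$ and $A_0\coloneqq\max(1,\|\mu_0\|_\infty)$.

\subsection{Wasserstein Gradient Flows}
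The first variation of $D_{f,\nu}^\lambda$ is $\phi/\lambda$, so its Wasserstein gradient flow is the equation $\partial_t\gamma_t=\lambda^{-1}\dv(\gamma_t\nabla\phi)$.
It is convenient to work with $\mu_t\coloneqq\gamma_{\lambda t}$, which solves
\begin{equation}\label{eq:flow}
\partial_t\mu_t+\dv(\mu_tu_t)=0,\qquad u_t=-\nabla\phi_t,\qquad\dv u_t=\mu_t-\sigma_t.
\end{equation}
Here $\sigma_t$ and $\phi_t$ belong to $\mu_t$ as in Lemma~\ref{lem:moreau}.
We write $E(t)\coloneqq E(\mu_t)$.

\begin{proposition}\label{prop:wp}
There is a unique weakly continuous curve of probability densities, bounded locally in time, that solves \eqref{eq:flow} on $[0,\infty)$ and starts in $\mu_0$.
It satisfies $\mu_t,\sigma_t\le A$ and
\begin{equation}\label{eq:diss}
\dot E(t)=-\int|u_t|^2\d\mu_t,\qquad\int|x|^2\d\mu_t\le C(1+t).
\end{equation}
The measure $\mu_t$ is transported by the flow of $u$, and along almost every trajectory
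\begin{equation}\label{eq:ode}
\dot\mu=\mu(\sigma-\mu).
\end{equation}
\end{proposition}

\begin{proof}
Consider probability densities bounded by some $M\ge2\|\mu_0\|_\infty$.
By Lemma~\ref{lem:moreau}, their fields $u[\mu]$ are uniformly bounded and log-Lipschitz, with uniformly bounded divergence.
Loeper's inequality $d_K\le\sqrt M\,W_2$ for such densities \cite{Loe} and Lemma~\ref{lem:moreau}\,i) give $\|u[\mu]-u[\mu']\|_2\le\sqrt M\,W_2(\mu,\mu')$.

Let $\mu^0_t\coloneqq\mu_0$, let $X^n$ be the flow of $u[\mu^n]$, and set $\mu_t^{n+1}\coloneqq(X_t^n)_\#\mu_0$.
On a short time interval depending on $M$, all iterates are bounded by $M$.
By Jensen's inequality, $\delta_{n,l}(t)\coloneqq\|X_t^n-X_t^l\|_{L^2(\mu_0)}$ satisfies
\[
\delta_{n,l}(t)\le C\int_0^t\Bigl(\delta_{n,l}\bigl(1+\log_+(1/\delta_{n,l})\bigr)+\delta_{n-1,l-1}\Bigr)\d t'.
\]
Osgood's lemma shows that $\limsup_{n,l\to\infty}\delta_{n,l}=0$, which gives a local solution.
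Since $u$ is bounded and Sobolev with bounded divergence, every bounded solution is transported by the flow of $u$, and the Jacobian of this flow is $\exp\int\dv u\d t$ almost everywhere \cite{DL}.
This proves \eqref{eq:ode}, and the above estimate also gives uniqueness.

The curve $t\mapsto K*\mu_t$ is Lipschitz in $\HH$ with speed at most $\|\mu_tu_t\|_2$.
Hence the chain rule yields the energy identity, and then $W_2(\mu_0,\mu_t)^2\le tE_0$.
As long as $\mu_t\le2A$, we have $\sigma_t\le A$ and thus $\mu_t\le A$ by \eqref{eq:ode}.
So the solution is global.
\end{proof}

By \eqref{eq:interp}, the field $u$ is jointly continuous.
If $\beta$ is a locally Lipschitz function of $t$ and $\mu_t(x)$, and $\dot\beta$ is its derivative along trajectories, then the formula for the Jacobian gives
\begin{equation}\label{eq:renorm}
\partial_t\beta+\dv(\beta u)=\dot\beta+\beta(\mu-\sigma).
\end{equation}
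We will follow the \emph{outlier mass} $m$, the \emph{net charge} $q$ and the \emph{mass defect} $Z$, given by
\[
m\coloneqq\mu_t(\R^d\setminus B_2),\qquad
q\coloneqq\int_{B_2}(\sigma_t-\mu_t)=\int_{\partial B_2}\partial_r\phi_t,\qquad
Z\coloneqq1-\int\sigma_t.
\]
They satisfy $m=q+Z$, and $Z=0$ in the tight case.
Jensen's inequality gives
\begin{equation}\label{eq:jensen}
E\ge\lambda f(1-Z)+\tfrac12\|\phi\|_\HH^2.
\end{equation}
For a smooth cutoff $\one_{B_1}\le\chi\le\one_{B_2}$, we have $m\le1-\int\chi\d\mu_t=Z-\langle\chi,\phi\rangle_\HH$.
Therefore
\begin{equation}\label{eq:mE}
|Z|+m\le C\sqrt E.
\end{equation}

%--------------------------------------------------------------------------
\section{Dynamics of the Outliers}\label{sec:out}
%--------------------------------------------------------------------------
We call the flow \emph{absorbing} at time $t$ if $\partial_r\phi_t>0$ on $\partial B_2$.
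The set of such times is open.
If the flow is absorbing on $[T,T')$, then no trajectory leaves $B_2$ in this period.
Since $\dot\mu=-\mu^2$ outside $B_1$, it follows that
\begin{equation}\label{eq:dilute}
\mu_t\le\frac1{t-T}\quad\text{outside }B_2,\qquad 0\le-\dot m\le\frac q{t-T}.
\end{equation}
For the second estimate, note that the points entering $B_2$ within a short time $s$ fill a volume $qs+o(s)$.

In this section, we assume that the flow is absorbing on $[T,T')$, where $1\le T<T'\le\infty$, and that $m(t)\ge t^{-1/(4d)}$ there.
With $\tau\coloneqq t-T$, we define a radius $R$ and the rescaled outlier density $\theta$ by
\[
\omega R^d\coloneqq\tau m,\qquad\theta(y)\coloneqq\tau\,\mu_t(Ry)\,\one_{\{R|y|>2\}}.
\]
Then $0\le\theta\le1$ and $\int\theta=\omega$.
A prime denotes $\tau\frac{\d}{\d t}$.
We set
\[
\xi\coloneqq-(\log m)',\qquad\hat\kappa\coloneqq q/m,
\]
so that $0\le\xi\le\hat\kappa$ by \eqref{eq:dilute}.
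The difference $\hat\kappa-\xi$ measures how much empty space is drawn into $B_2$ in place of mass.

\begin{lemma}\label{lem:moment}
Let $\Psi(y)=\min(|y|^2,r^2)$ with $r\in(0,\infty]$.
For almost every $t\in[2T,T')$, it holds
\[
\Bigl(\int\Psi\theta\Bigr)'=\xi\int\Psi\theta+\int\nabla\Psi\cdot\Bigl(k*\theta-\hat\kappa\omega k-\frac{1-\xi}d\,y\Bigr)\theta\d y+O\bigl(t^{-\frac1{2d}}\bigr).
\]
\end{lemma}

\begin{proof}
We differentiate $\int\Psi\theta=\frac\omega m\int_{|x|>2}\Psi(x/R)\d\mu_t$ along trajectories and use $R'/R=(1-\xi)/d$.
The result is
\[
\xi\int\Psi\theta+\int\nabla\Psi\cdot\Bigl(\frac\tau Ru_t(Ry)-\frac{1-\xi}d\,y\Bigr)\theta\d y-\omega\xi\min(4R^{-2},r^2),
\]
where the last term accounts for the absorbed mass.
Since $\xi\le C/m$ and $m\le1$, this term is $O((mR)^{-2})$.
The function $(\mu_t-\sigma_t)\one_{B_2}$ is bounded with integral $-q$, so its field is $-qk(x)+O(|x|^{-d})$ for $|x|>2$.
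Hence
\[
\frac\tau Ru_t(Ry)=k*\theta(y)-\hat\kappa\omega k(y)+O\Bigl(\frac{|y|^{-d}}{mR}\Bigr)\qquad\text{for }R|y|>2.
\]
Finally, $|\nabla\Psi|\le2|y|$, $\int|y|^{1-d}\theta\le C_d$ by \eqref{eq:bath}, and $mR\ge c_dm^2t^{1/d}\ge c_dt^{1/(2d)}$.
\end{proof}

\begin{proposition}\label{prop:far}
There are $c_1,\kappa_d\in(0,\frac1d]$, depending only on $d$, with the following properties.
\begin{enumerate}
\item If $\hat\kappa\ge\kappa_0$ on $[T,T')$ for some $\kappa_0\in(0,1]$, then $m(t)^{1+2/d}\le CT^2t^{-c_1\kappa_0}$ on $[2T,T')$.
\item If $T'=\infty$ and $\hat\kappa\le2\kappa_d$ on $[T,\infty)$, then
\[
\int_{2T}^\infty(\hat\kappa-\xi)\frac{\d t}t<\infty\qquad\text{and}\qquad\lim_{t\to\infty}\int(1+|y|^2)\,|\theta-\one_{B_1}|\d y=0.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Let $M\coloneqq\int|y|^2\theta$ and $P\coloneqq\int|y|^{2-d}\theta$.
For $\theta=\one_{B_1}$, these equal $M_0\coloneqq\frac{d\omega}{d+2}$ and $P_0\coloneqq\frac{d\omega}2$.
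Since $\int(\theta-\one_{B_1})=0$ and $0\le\theta\le1$, we have
\[
\delta\coloneqq M-M_0=\int\bigl||y|^2-1\bigr|\,|\theta-\one_{B_1}|\d y\ge0.
\]
By the Riesz rearrangement inequality and the bathtub principle \cite{LL}, $\one_{B_1}$ maximizes $\int\theta\,K*\theta$ under our constraints on $\theta$.
Using symmetrization and $k*\one_{B_1}=y/d$ on $B_1$, we get
\[
2\int y\cdot(k*\theta)\,\theta=(d-2)\int\theta\,K*\theta\le\frac2dM_0.
\]
Thus Lemma~\ref{lem:moment} with $r=\infty$ gives, with $e(t)\coloneqq Ct^{-1/(2d)}$,
\begin{equation}\label{eq:M}
M'\le\frac{d+2}d\,\xi M-\frac2d(\delta+\hat\kappa P)+e(t).
\end{equation}

i) If $M\ge2M_0$, then $\delta\ge M/2$.
Otherwise, Jensen's inequality gives $P\ge\omega(M/\omega)^{1-d/2}\ge c_dM$.
Dividing \eqref{eq:M} by $M$, we obtain in both cases
\[
\bigl(\log(m^{1+2/d}M)\bigr)'\le-c_1\kappa_0+e(t)/M_0.
\]
At $t=2T$, we have $m^{1+2/d}M\le C_d\int|x|^2\d\mu_{2T}\le CT$ by \eqref{eq:diss}.
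Integration against $\d t/\tau$ and $M\ge M_0$ prove the claim.

ii) Let $j\coloneqq\hat\kappa-\xi\ge0$.
Since $\frac{d+2}dM_0=\frac2dP_0=\omega$, inequality \eqref{eq:M} reads
\begin{equation}\label{eq:delta}
\delta'\le-\omega j-\Bigl(\frac2d-\frac{d+2}d\,\xi\Bigr)\delta+\frac{2\hat\kappa}d(P_0-P)+e(t).
\end{equation}
For small $\kappa_d$, this implies $\delta'\le-\delta/d+2\omega\kappa_d+e(t)$.
Hence $\delta\le3d\omega\kappa_d\le1$ for all large $t$, and we consider only such times.

Let $r^2\coloneqq1/d$.
Outside $B_r$, we have $\bigl||y|^{2-d}-1\bigr|\le C_d\bigl||y|^2-1\bigr|$, so that
\begin{equation}\label{eq:P}
P_0-P=\int(|y|^{2-d}-1)(\one_{B_1}-\theta)\le\int_{B_r}|y|^{2-d}(1-\theta)+C_d\delta.
\end{equation}
The last integral, which is caused by holes near the target, is not controlled by a multiple of $\delta$.
We cancel it with a second functional.
For $\Psi=\min(|y|^2,r^2)$, let
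\[
N\coloneqq\int\Psi\,(\theta-\one_{B_1})=\int_{B_r}(r^2-|y|^2)(1-\theta),\qquad0\le N\le\delta/d.
\]
Set $v\coloneqq k*(\theta-\one_{B_1})$.
Then $\|v\|_\infty\le C_d\delta^{1/(2d)}$ by \eqref{eq:bath}, because $\|\theta-\one_{B_1}\|_1\le C_d\sqrt\delta$.
Lemma~\ref{lem:moment} gives
\[
N'\ge\xi N+\xi\int_{B_1}\Psi+\int_{B_r}\Bigl(2y\cdot v+\frac{2\xi}d|y|^2-\frac{2\hat\kappa}d|y|^{2-d}\Bigr)\theta\d y-e(t).
\]
We insert $\theta=1-(1-\theta)$ and use
\[
\int_{B_r}2y\cdot v=\int_{B_r}(r^2-|y|^2)\dv v=-N,\qquad
\int_{B_1}\Psi+\frac2d\int_{B_r}|y|^2=\frac2d\int_{B_r}|y|^{2-d}=\omega r^2.
\]
Together with $\int_{B_r}(1-\theta)\le2\delta$, this yields
\[
N'\ge-N-\omega r^2j+\frac{2\hat\kappa}d\int_{B_r}|y|^{2-d}(1-\theta)-C_d\bigl(\kappa_d+\delta^{\frac1{2d}}\bigr)\delta-e(t).
\]
We subtract this from \eqref{eq:delta} and use \eqref{eq:P}.
For small $\kappa_d$, the result is
\[
(\delta-N)'\le-\frac\omega2\,j-\frac\delta{2d}+2e(t).
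\]
Since $\delta/2\le\delta-N\le\delta$, we conclude that $\delta\to0$ and that $j$ is integrable against $\d t/t$.
\end{proof}

%--------------------------------------------------------------------------
\section{Convergence for General Targets}\label{sec:general}
%--------------------------------------------------------------------------
Now we turn to the mass near the target.
We show that $\mu_t\le\sigma_t$ holds approximately whenever little energy is dissipated.
This leads to convergence and, for the standard flow, to a lower bound on the rate.

\subsection{Quiet Windows}
We call an interval $J=[t_0,t_1]$ of length $s\ge1$ a \emph{quiet window} if $E(t_0)-E(t_1)\le s^{-3}$.
Among non-overlapping intervals of length $s$, at most $E_0s^3$ are not quiet.
To a quiet window, we associate
\[
\vartheta\coloneqq\frac1s\int_J\one_{\{s\mu_t\le1\}}\d t,\qquad
\eta\coloneqq\frac1s\int_J\one_{\{s\mu_t\le1\}}\,\sigma_t\d t,\qquad
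U\coloneqq K*\eta,\qquad Q\coloneqq\int\eta.
\]
Note that $0\le\eta\le A\one_S$.

\begin{lemma}\label{lem:quiet}
Let $J$ be a quiet window of length $s$ and $\eps\coloneqq C_dAs^{-1/(3d+6)}$, with $C_d$ large enough.
For all $t\in J$, it holds
\begin{equation}\label{eq:quiet}
\|\phi_t+U\|_\HH+\|\phi_t+U\|_{C^1(\R^d)}\le\eps,\qquad\int(1-\vartheta)|\nabla U|^2\le\eps^2.
\end{equation}
In particular, $\partial_r\phi_t\ge c_dQ-\eps$ on $\partial B_2$ and
\begin{equation}\label{eq:QE}
|q(t)-Q|\le C_d\eps,\qquad Q\le C\bigl(\sqrt{E(t)}+\eps\bigr),\qquad\|\phi_t\|_\infty+\sqrt{E(t)}\le C(Q^{2/d}+\eps).
\end{equation}
\end{lemma}

\begin{proof}
For $\beta\coloneqq\min(1,s\mu)$, equations \eqref{eq:ode} and \eqref{eq:renorm} give $\partial_t\beta+\dv(\beta u)=\one_{\{s\mu>1\}}(\mu-\sigma)$.
Averaging over $J$, we obtain
\[
\frac1s\int_J(\mu-\sigma)\d t+\eta=\frac{\beta_{t_1}-\beta_{t_0}}s+\frac1s\int_J\one_{\{s\mu\le1\}}\,\mu\d t+\dv\Bigl(\frac1s\int_J\beta u\d t\Bigr).
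\]
The sum of the first two terms on the right is bounded by $3$ in $L^1$ and by $3/s$ in $L^\infty$, hence by $3s^{-1/6}$ in $L^{2d/(d+2)}$.
For the third term, $\beta^2\le s\mu$ and \eqref{eq:diss} give
\begin{equation}\label{eq:betau}
\frac1s\int_J\|\beta u\|_2^2\d t\le s^{-3}.
\end{equation}
Thus $\|\frac1s\int_J\phi_t\d t+U\|_\HH\le C_ds^{-1/6}$.
For $t,t'\in J$, Lemma~\ref{lem:moreau}\,i) and \eqref{eq:diss} give $\|\phi_t-\phi_{t'}\|_\HH\le\int_J\|\mu u\|_2\le\sqrt A/s$.
Therefore $\|\phi_t+U\|_\HH\le C_d\sqrt A\,s^{-1/6}$, and the $C^1$ bound follows from \eqref{eq:interp}.
The second estimate in \eqref{eq:quiet} follows from the $\HH$ bound and \eqref{eq:betau}, since $\beta=1$ on $\{s\mu>1\}$.

The remaining claims follow from \eqref{eq:pos} and these facts: $Q=-\int_{\partial B_2}\partial_rU=\langle\chi,U\rangle_\HH$; by \eqref{eq:bath}, $\|U\|_\infty\le CQ^{2/d}$ and $\|U\|_\HH^2\le CQ^{1+2/d}\le CQ^{4/d}$; and $f(g(r))\le Cr^2$ on bounded intervals.
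\end{proof}

\begin{theorem}\label{thm:conv}
For both formulations and every $\lambda>0$, we have $D_{f,\nu}^\lambda(\gamma_t)\to0$ and $d_K(\gamma_t,\nu)\to0$.
In particular, $\gamma_t\to\nu$ weakly.
\end{theorem}

\begin{proof}
Suppose that $E(t)$ decreases to a positive limit.
For each $s$, all sufficiently late windows of length $s$ are quiet.
By \eqref{eq:QE}, there is $Q_0\in(0,1]$ such that they satisfy $Q\ge Q_0$ whenever $s$ is large.
Moreover, $\phi_t\le\eps$ implies $Z\ge-C\eps$.
Fixing a large $s$, we find that at all late times the flow is absorbing, $q\ge Q_0/2$ and $m=q+Z\ge Q_0/4$.
Since $\hat\kappa\ge q$, Proposition~\ref{prop:far}\,i) gives $m\to0$, a contradiction.

Hence $E\to0$, and so $\phi_t\to0$ in $\HH$ and uniformly.
Then $\sigma_t\to\nu$ uniformly by Lemma~\ref{lem:moreau}\,ii), and $d_K(\mu_t,\nu)\le\|\phi_t\|_\HH+d_K(\sigma_t,\nu)\to0$.
\end{proof}

\subsection{A Lower Bound for the Standard Flow}
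The next theorem applies in particular to compactly supported $\mu_0$.
So the slow convergence is not inherited from the tails of the initial measure.

\begin{theorem}\label{thm:lower}
Consider the standard formulation and let $\mu_0(\R^d\setminus B_{15})>0$.
There are $C_0=C_0(d,f)$ and $\lambda_0>0$ such that, for every $\lambda\le\lambda_0$ and all large $t$,
\[
\gamma_t(\R^d\setminus B_2)\ge ct^{-C_0\lambda},\qquad
D_{f,\nu}^\lambda(\gamma_t)\ge ct^{-2C_0\lambda},\qquad
W_1(\gamma_t,\nu)\ge ct^{\frac1d-2C_0\lambda}\to\infty.
\]
\end{theorem}

\begin{proof}
In Steps 1--3, all constants except $A$ are independent of $\lambda\le1$.
We follow the volume filled by the outliers.
Let
\[
\zeta(x)\coloneqq\min\bigl(1,(|x|-15)_+\bigr),\qquad\beta\coloneqq\min\bigl(1,(t+1)\mu_t\bigr),\qquad V(t)\coloneqq\int\zeta\beta.
\]
Then $V(0)>0$.
Outside $B_1$, equations \eqref{eq:ode} and \eqref{eq:renorm} give $\partial_t\beta+\dv(\beta u)=\mu$.
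Hence
\begin{equation}\label{eq:V}
\dot V\ge\int\zeta\d\mu_t-\Phi,\qquad\Phi\coloneqq\int_{15<|x|<16}(\partial_r\phi_t)_+\d x.
\end{equation}

\textbf{Step 1:} \emph{A bound for $\Phi$ at all times.}
Let $G(x,y)\coloneqq K(x-y)-|y|^{2-d}K(x-y/|y|^2)$ be the Green function of $\R^d\setminus B_1$, and set
\[
v(x)\coloneqq\phi_t(x)+\lambda|f'(0)|\,|x|^{2-d}-\int_{|y|>5}G(x,y)\d\mu_t(y).
\]
This function is superharmonic outside $B_1$, vanishes at infinity and is non-negative on $\partial B_1$ by Lemma~\ref{lem:moreau}\,ii).
So $v\ge0$.
Outside $B_5$, it is harmonic and thus a non-negative mixture of the Poisson kernels $(|x|^2-25)|x-z|^{-d}$ with $|z|=5$.
At $r=|x|$, their logarithmic radial derivative is at most $\frac{2r}{r^2-25}-\frac d{r+5}$.
Hence $\partial_rv\le0$ for $r\ge15$.

Next, let $|y|>5$ and $r=|x|\in[15,16]$.
If $r\ge|y|$, then $(x-y)\cdot x\ge\frac12|x-y|^2$ and $|x-y|\le2r$.
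Therefore
\[
d\omega\,\partial_rG(x,y)\le-(2r)^{1-d}+5^{2-d}(r-1)^{1-d}\le0,
\]
because $(\frac{2r}{r-1})^2\le(\frac{15}7)^2<5$.
If $r<|y|$, then $\int_{\partial B_r}(\partial_rK(\cdot-y))_+$ is the fraction of the full solid angle under which $B_r$ is seen from $y$.
This is at most $\min(\frac12,C_d/|y|)$, and the image charge adds the flux $|y|^{2-d}$.
The radii $r\in[15,16]$ with $r<|y|$ form a set of length $\zeta(y)$.
Altogether,
\[
\Phi\le C\lambda+\int\zeta(y)\min\bigl(\tfrac34,C_d/|y|\bigr)\d\mu_t(y).
\]
We insert this into \eqref{eq:V} and use $\mu_t\ge\beta/(t+1)$ and \eqref{eq:bath} to get
\begin{equation}\label{eq:V1}
\dot V\ge\frac{\max\bigl(V/4,\;V-C_dV^{1-1/d}\bigr)}{t+1}-C\lambda.
\end{equation}

\textbf{Step 2:} \emph{A fixed mass stays outside for an exponentially long time.}
By \eqref{eq:V1}, we have $V(t)\ge V(0)(t+1)^{1/4}-C\lambda(t+1)$.
Given a large $V_1$, we can thus fix $T_1$ such that $V(T_1)\ge V_1$ for all small $\lambda$.
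Let $z\coloneqq V/(t+1)$ and $z_1\coloneqq V_1/(T_1+1)$.
For $t\ge T_1$ and as long as $z\ge z_1/2$, inequality \eqref{eq:V1} gives
\[
(t+1)\frac{\d}{\d t}\log z\ge-C_d\bigl(z_1(t+1)\bigr)^{-1/d}-\frac{C\lambda}{z_1},
\]
and hence $\log(z/z_1)\ge-C_dV_1^{-1/d}-C\lambda z_1^{-1}\log(t+1)$.
For large $V_1$ and small $c$, it follows that $z\ge z_1/2$ on $[T_1,T_0]$, where $T_0\coloneqq e^{c/\lambda}$.

\textbf{Step 3:} \emph{Later times.}
Let $t$ lie in a quiet window.
By \eqref{eq:quiet} and \eqref{eq:pos},
\[
\Phi\le Q+C_d\eps,\qquad\int\zeta\d\mu_t=Z+\int_{15<|x|<16}\partial_r\phi_t\d x\ge Z-C_d\eps.
\]
On $B_1$, we have $f'(0)\le\phi_t/\lambda\le-b$ with $b\coloneqq(c_dQ-\eps)/\lambda$.
If $b>0$, then $b\le|f'(0)|$, and so $Z\ge1-g(-b)\ge cb$ with $c=c(f)$.
For either sign of $b$, we obtain $\Phi\le C_0\lambda\int\zeta\d\mu_t+C\eps$.
At all other times, $\Phi\le C_d\|\phi_t\|_\HH\le C$.
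Thus, for $C_0\lambda\le1$,
\[
\dot V\ge(1-C_0\lambda)\frac V{t+1}-e(t),
\]
where $e=C\eps$ on quiet windows and $e=C$ elsewhere.

For $T\ge T_0$, divide $[T,2T]$ into windows of equal length $s\in[T^{1/5},2T^{1/5}]$.
Those that are not quiet have total length at most $E_0s^4$.
Hence $\int_T^{2T}e\le CAT^{1-\delta}$ with $\delta\coloneqq1/(15d+30)$.
If $C_0\lambda\le\delta/2$, summation over $T=2^iT_0$ gives
\[
(t+1)^{C_0\lambda-1}V(t)\ge z_1/2-CAT_0^{-\delta/2}\qquad\text{for all }t\ge T_0.
\]
Since $A\le C\lambda^{-C}$ and $T_0=e^{c/\lambda}$, the right-hand side is at least $z_1/4$ for small $\lambda$.

\textbf{Step 4:} \emph{Conclusion.}
The first claim follows from $m\ge V/(t+1)$, and the second from \eqref{eq:mE}.
Since $0\le\zeta\beta\le1$, the bathtub principle gives $\int|x|\d\mu_t\ge c_dV^{1+1/d}/(t+1)$.
This proves the third.
\end{proof}

%--------------------------------------------------------------------------
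\section{Exact Rates for Regular Targets}\label{sec:exact}
%--------------------------------------------------------------------------
By Proposition~\ref{prop:far}, the rate is governed by the ratio $q/m$.
In this section, we identify its limit under an additional assumption on the target.

\begin{assumption}\label{ass:reg}
The support $S$ is the closure of a connected open set $\Omega$ with $C^2$ boundary, and $\nu\ge4c_0$ almost everywhere on $\Omega$ for some $c_0>0$.
\end{assumption}

Recall that $\cc=\capa(S)$.
We set $a\coloneqq\lambda f''(1)$ and
\begin{equation}\label{eq:kappa}
\kappa\coloneqq\frac{a\cc}{1+a\cc}\quad\text{in the standard case},\qquad\kappa\coloneqq1\quad\text{in the tight case}.
\end{equation}

\subsection{The Target as a Conductor}
First, we show that the potential $U$ of a quiet window is almost constant on $S$.
The point is that the charge $\eta$ lies in a very thin boundary layer.

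\begin{lemma}\label{lem:static}
Let $0\le\eta\le A\one_S$, $U=K*\eta$ and $Q=\int\eta$.
If $Q>0$ is small enough, depending on $\Omega$, $A$ and $c_0$, and if
\[
\int_{\Omega\cap\{\eta\le c_0\}}|\nabla U|\le Q^{2d+3},
\]
then $|U-Q/\cc|\le Q^{3/2}$ on $S$.
\end{lemma}

\begin{proof}
Let $L\coloneqq\|\nabla U\|_\infty$ and $\Lambda\coloneqq\log(1/Q)$.
By \eqref{eq:pos} and \eqref{eq:bath}, we have $cQ\le L\le CQ^{1/d}$.
Set $\Omega_r\coloneqq\{x:\dist(x,\R^d\setminus\Omega)>r\}$ and $F(r)\coloneqq\int_{\Omega_r}\eta$.
The hypothesis implies
\begin{equation}\label{eq:gradU}
\int_{\Omega_r}|\nabla U|\le\frac L{c_0}F(r)+Q^{2d+3}.
\end{equation}
Let $l\coloneqq2L/c_0$.
We test $-\Delta U=\eta$ with a non-negative $1/l$-Lipschitz function that equals $1$ on $\Omega_{r+l}$ and $0$ outside $\Omega_r$.
This gives $F(r+l)\le\frac12F(r)+CQ^{2d+2}$.
After $O(\Lambda)$ iterations, we reach some $\ell$ with $cQ\le\ell\le CL\Lambda$ and $F(\ell)\le CQ^{2d+2}$.
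Then $\int_{\Omega_\ell}|\nabla U|\le CQ^{2d+2}$ by \eqref{eq:gradU}.

Note that $\ell$ is small.
Since $\partial\Omega$ is $C^2$, the set $\Omega_\ell$ is a uniformly bi-Lipschitz image of $\Omega$ and a union of balls of a fixed radius $r_0$, and each point of $S$ is within distance $2\ell$ of it.
By the Poincar\'e inequality, $U$ differs from its mean by at most $CQ^{2d+2}$ in $L^1(\Omega_\ell)$.
As $U$ is $1$-Lipschitz, a deviation $o$ at one point contributes at least $co^{d+1}$ to this norm.
Hence $\osc_{\Omega_\ell}U\le CQ^2$.
Since $K$ is locally integrable, the mean is at most $CQ$, and so $U\le CQ$ on $\Omega_\ell$.

Let $x\in B(z,r_0)\subset\Omega_\ell$.
Since $U\ge0$ is superharmonic, comparison with the equilibrium potential of this ball gives, for all $y\in\R^d$,
\[
U(y)\ge\bigl(U(x)-CQ^2\bigr)\min\Bigl(1,\frac{r_0^{d-2}}{|y-z|^{d-2}}\Bigr)\ge U(x)-CQ^2-CQ|x-y|.
\]
By Newton's theorem, $U(x)$ exceeds the mean of $U$ over $\partial B(x,2r)$ by at least $c_dr^{2-d}\int_{B(x,r)}\eta$.
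Thus
\[
\int_{B(x,r)}\eta\le CQr^{d-1}\qquad\text{for all }r\ge\ell.
\]
After enlarging $C$, this holds for all $x\in\R^d$, because a ball of radius $r\ge\ell$ that meets $S$ lies in a ball of radius $5r$ centered in $\Omega_\ell$.

Now we estimate $\nabla U(x)$, using \eqref{eq:bath} on $B(x,\ell)$ and dyadic annuli outside.
We obtain
\[
L\le C(Q\ell^{d-1})^{1/d}+CQ\Lambda.
\]
Since $\ell\le CL\Lambda$, it follows that $L\le CQ\Lambda^{d-1}$.
Therefore $\osc_SU\le CQ^2+4L\ell\le Q^{3/2}$.
Finally, $\int U\d\pi=\int h\eta=Q$, so the mean of $U$ with respect to $\pi/\cc$ is $Q/\cc$.
\end{proof}

\begin{lemma}\label{lem:equi}
Let $n\coloneqq3d(d+2)^2$, and let $J$ be a quiet window of length $s$ with right endpoint $t$.
If $E=E(t)>0$ is small enough and $s\ge E^{-n}$, then the flow is absorbing on $J$ and
\[
E=\frac{\kappa\,m(t)^2}{2\cc}+O(E^{5/4}).
\]
\end{lemma}

\begin{proof}
We have $\eps\le CE^{d(d+2)}$.
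So \eqref{eq:QE} gives $cE^{d/4}\le Q\le C\sqrt E$, and thus $\eps\le CQ^{4d+8}$.
By Lemma~\ref{lem:quiet}, the flow is absorbing and $\|\phi\|_\infty$ is small throughout $J$.
Consequently, $\sigma\ge\nu/2$ throughout $J$, and $\eta\ge2c_0\vartheta$ on $\Omega$.
On $\Omega\cap\{\eta\le c_0\}$, we therefore have $1-\vartheta\ge\frac12$.
By \eqref{eq:quiet}, Lemma~\ref{lem:static} applies, and
\[
\phi_t=-\frac Q\cc+O(Q^{3/2})\ \text{ on }S,\qquad\|\phi_t\|_\HH^2=\int U\eta+O(\eps)=\frac{Q^2}\cc+O(Q^{5/2}).
\]
In the standard case, Lemma~\ref{lem:moreau}\,ii) and \eqref{eq:g} give $\sigma_t/\nu=1-Q/(a\cc)+O(Q^{3/2})$.
Hence
\[
Z=\frac Q{a\cc}+O(Q^{3/2}),\qquad\lambda D_f(\sigma_t\mid\nu)=\frac{Q^2}{2a\cc^2}+O(Q^{5/2}).
\]
In the tight case, $\sigma_t/\nu=1+O(Q^{3/2})$, so $Z=0$ and $D_f(\sigma_t\mid\nu)=O(Q^3)$.
In both cases,
\[
m(t)=q+Z=\frac Q\kappa+O(Q^{3/2}),\qquad E=\frac{Q^2}{2\kappa\cc}+O(Q^{5/2}).\qedhere
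\]
\end{proof}

Between quiet windows, we will control $\phi_t$ only in $\HH$.
This norm does not exclude a thin jet of mass leaving $B_2$.
The following maximum principle does.

\begin{lemma}\label{lem:jet}
Let $\delta>0$ and $t_1-t_0\ge1/\delta$.
Suppose that for each $t\in[t_0,t_1]$ there is $b_t\ge0$ such that $\psi_t\coloneqq\phi_t+b_th$ satisfies $\|\psi_t\|_\HH\le\delta$.
Then $|\nabla\psi_{t_1}|\le C_d\delta$ on $\partial B_2$.
\end{lemma}

\begin{proof}
Let $w(x)\coloneqq\min(1,(|x|-1)_+)$ and $Y(t)\coloneqq\|w^{1+d/2}\mu_t\|_\infty$.
Outside $B_1$, we have $-\Delta\psi_t=\mu_t$.
We apply \eqref{eq:local} with $r$ equal to a small multiple of $w(x)$ and find $C_*=C_*(d)$ with
\begin{equation}\label{eq:weight}
\bigl(1+\tfrac d2\bigr)w^{d/2}|\nabla\psi_t|\le\tfrac18Y(t)+C_*\delta.
\end{equation}
Since $\partial_rh\le0$ outside $B_1$, trajectories there satisfy $\dot w\le|\nabla\psi_t|$.
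By \eqref{eq:ode}, the quantity $y\coloneqq w^{1+d/2}\mu\le\mu$ obeys
\[
\dot y\le\mu\bigl(\tfrac18Y+C_*\delta-y\bigr).
\]
Set $\bar Y(t)\coloneqq8C_*\delta+4/(t-t_0)$ and $\Theta\coloneqq\max(1,\sup_{(t_0,t_1]}Y/\bar Y)<\infty$.
Then $\frac18Y+C_*\delta\le\frac14\Theta\bar Y$.
Whenever $y\ge\frac12\Theta\bar Y$, we thus have
\[
\dot y\le-\frac{y^2}2\le-\frac{2\Theta}{(t-t_0)^2}=\frac{\d}{\d t}\,\frac{\Theta\bar Y}2.
\]
As $\bar Y(t_0+)=\infty$, it follows that $Y\le\frac12\Theta\bar Y$, which forces $\Theta=1$.
Hence $Y(t_1)\le C_d\delta$, and \eqref{eq:weight} proves the claim.
\end{proof}

Now we can pass from quiet windows to all times.
Let $\eps_d\coloneqq1/(30n)$.

\begin{proposition}\label{prop:near}
Let $T$ be large enough and $2T<T'\le\infty$.
If $E(t)\ge t^{-\eps_d}$ on $[T,T')$, then on $[2T,T')$ the flow is absorbing and
\begin{equation}\label{eq:near}
\frac qm=\kappa+O(E^{1/8}),\qquad E=\frac{\kappa m^2}{2\cc}\bigl(1+O(E^{1/8})\bigr).
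\end{equation}
In particular, $m(t)\ge t^{-1/(4d)}$ there.
\end{proposition}

\begin{proof}
By Theorem~\ref{thm:conv}, $E$ is small on $[T,\infty)$.
The interval $[T,2T]$ contains a quiet window $[t_a,t_b]$ of length $T^{1/5}$, and the flow is absorbing on it by Lemma~\ref{lem:equi}.
Let $t\in[t_b,T')$ be such that the flow is absorbing on $[t_a,t)$.
Since absorption is an open condition, it suffices to prove that the flow is absorbing at $t$ and that \eqref{eq:near} holds at $t$.

We have $t-t_a\ge ct^{1/5}$.
By \eqref{eq:dilute}, on $[t-2t^{1/6},t]$ it holds
\begin{equation}\label{eq:slow}
\mu\le Ct^{-1/5}\quad\text{outside }B_2,\qquad|\dot m|\le Ct^{-1/5}.
\end{equation}
Since $\frac4{25}<\frac16$, the interval $[t-2t^{1/6},t-t^{1/6}]$ contains a quiet window of length $t^{1/25}$.
Let $t_1$ be its right endpoint, $E_1\coloneqq E(t_1)\ge t^{-\eps_d}$ and $m_1\coloneqq m(t_1)$.
Lemma~\ref{lem:equi} gives
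\begin{equation}\label{eq:E1}
E_1=\frac{\kappa m_1^2}{2\cc}+O(E_1^{5/4}).
\end{equation}
The following estimates hold at every time in $[t_1,t]$.
Let $b\coloneqq\int(1-h)\d\mu$.
By \eqref{eq:slow}, \eqref{eq:bath} and $t^{-1/30}\le E_1$,
\begin{equation}\label{eq:b}
|m-m_1|\le CE_1,\qquad b\ge m-\int_{|x|>2}|x|^{2-d}\d\mu\ge m_1-CE_1>0.
\end{equation}

Let $p\coloneqq-\langle\phi,h\rangle_\HH=b-Z$.
Then $\phi+ph/\cc$ is orthogonal to $h$.
By \eqref{eq:jensen} and \eqref{eq:mE},
\[
E+CE_1^{3/2}\ge\frac a2(b-p)^2+\frac{p^2}{2\cc}+\frac12\Bigl\|\phi+\frac p\cc h\Bigr\|_\HH^2.
\]
The sum of the first two terms on the right is at least $\frac{\kappa b^2}{2\cc}+\frac{(p-\kappa b)^2}{2\cc}$.
In the standard case, this follows by completing the square in $p$.
In the tight case, it holds because $p=b$ and $\kappa=1$.
With $\psi\coloneqq\phi+\kappa bh/\cc$, we arrive at
\[
\frac{\kappa b^2}{2\cc}+\frac12\|\psi\|_\HH^2\le E+CE_1^{3/2}\le E_1+CE_1^{3/2}.
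\]
Comparing with \eqref{eq:E1} and \eqref{eq:b}, we obtain
\[
\|\psi\|_\HH\le CE_1^{5/8},\qquad b=m_1+O(E_1^{3/4}),\qquad E=E_1+O(E_1^{5/4}).
\]

Since $t-t_1\ge t^{1/6}\ge1/E_1$, Lemma~\ref{lem:jet} applies on $[t_1,t]$ and shows that
\[
\partial_r\phi_t=-\frac{\kappa b}\cc\,\partial_rh+O(E_1^{5/8})\qquad\text{on }\partial B_2.
\]
Here $b\ge c\sqrt{E_1}$, so the flow is absorbing at $t$ by \eqref{eq:pos}.
Integration over $\partial B_2$ gives $q=\kappa b+O(E_1^{5/8})$, and \eqref{eq:near} follows.
The last claim holds because $m\ge c\sqrt E\ge ct^{-\eps_d/2}$.
\end{proof}

\subsection{The Convergence Rate}
It remains to combine the descriptions near and far from the target.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:f}--\ref{ass:reg} hold, and let $\kappa$ be given by \eqref{eq:kappa}.
\begin{enumerate}
\item For both formulations and every $\lambda>0$, we have $D_{f,\nu}^\lambda(\gamma_t)=O(t^{-c_d\kappa})$.
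In particular, the tight flow satisfies $D_{f,\nu}^\lambda(\gamma_t)=O(t^{-c_d})$.
\item Consider the standard formulation and let $\mu_0(\R^d\setminus B_{15})>0$.
For every sufficiently small $\lambda$, there is $m_*\in(0,\infty)$ such that, as $t\to\infty$,
\[
\gamma_t(\R^d\setminus B_2)\sim m_*t^{-\kappa},\qquad
D_{f,\nu}^\lambda(\gamma_t)\sim\frac{(1-\kappa)f''(1)}2\,m_*^2\,t^{-2\kappa}.
\]
Moreover, let $R_t\coloneqq(m_*t^{1-\kappa}/(\lambda\omega))^{1/d}$.
Then the total variation distance between $\gamma_t$, conditioned on $\R^d\setminus B_2$, and the uniform distribution on $B_{R_t}$ tends to zero, and
\[
W_2(\gamma_t,\nu)^2\sim\frac d{d+2}\,m_*t^{-\kappa}R_t^2\to\infty.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
i) Let $t$ be large and $T\coloneqq t^{c_1\kappa/8}$.
If $E(t)<T^{-\eps_d}$, we are done.
Otherwise, since $E$ is non-increasing, Proposition~\ref{prop:near} applies with $T'=t$.
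Then Proposition~\ref{prop:far}\,i) applies on $[2T,t)$ with $\kappa_0=\kappa/2$.
By continuity,
\[
E(t)\le Cm(t)^2\le Cm(t)^{1+2/d}\le CT^2t^{-c_1\kappa/2}=Ct^{-c_1\kappa/4}.
\]

ii) Let $\lambda\le\lambda_0$ be so small that $2C_0\lambda<\eps_d$ and $\kappa\le\kappa_d$.
By Theorem~\ref{thm:lower}, Proposition~\ref{prop:near} applies with $T'=\infty$.
Thus the hypotheses of Section~\ref{sec:out} and of Proposition~\ref{prop:far}\,ii) hold from some time on.
In the notation of that section,
\[
\bigl(\log(\tau^\kappa m)\bigr)'=(\kappa-\hat\kappa)+(\hat\kappa-\xi).
\]
Both summands are absolutely integrable against $\d t/t$ at infinity: the first by \eqref{eq:near} and part i), and the second by Proposition~\ref{prop:far}\,ii).
Hence $t^\kappa m(t)$ has a limit in $(0,\infty)$.
Since $\gamma_t=\mu_{t/\lambda}$, this is the first claim.
The second follows from \eqref{eq:near} and $\kappa/(\lambda\cc)=(1-\kappa)f''(1)$.

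The radius $R$ at time $t/\lambda$ is asymptotic to $R_t$.
So the convergence $\theta\to\one_{B_1}$ gives the limiting profile and
\[
\int_{|x|>2}|x|^2\d\gamma_t\sim\frac d{d+2}\,m_*t^{-\kappa}R_t^2.
\]
This tends to infinity because $\kappa\le\frac1d<\frac2{d+2}$.
Finally, $W_2(\gamma_t,\nu)=(\int|x|^2\d\gamma_t)^{1/2}+O(1)$.
\end{proof}

The exponent involves $f$ only through $f''(1)$.
Accordingly, the same rate occurs for entropy functions outside Assumption~\ref{ass:f}, including those with finite recession constant $f'_\infty\coloneqq\lim_{z\to\infty}f(z)/z$.
For these, $D_f(\sigma\mid\nu)$ contains the additional term $f'_\infty\,\sigma^s(\R^d)$, where $\sigma^s$ is the singular part of $\sigma$ with respect to $\nu$.

\begin{corollary}[General entropy functions]\label{cor:KL}
Let $f\colon[0,\infty)\to[0,\infty]$ be convex, lower semicontinuous and $C^3$ near $1$, with $f(1)=0$ and $f''(1)>0$.
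Examples are the KL and Jensen-Shannon entropies.
\begin{enumerate}
\item If $d_K(\mu_0,\nu)$ is small enough, depending on $f$, $\nu$, $\lambda$ and a bound for $\|\mu_0\|_\infty$, then there is a global flow that satisfies Theorem~\ref{thm:main}\,i).
\item For every sufficiently small $\lambda$, there are bounded, compactly supported initial densities, arbitrarily close to $\nu$ in $d_K$, with a standard flow that has the asymptotics of Theorem~\ref{thm:main}\,ii).
\end{enumerate}
\end{corollary}

\begin{proof}
Choose $\bar f$ as in Assumption~\ref{ass:f} with $\bar f=f$ near $1$, and consider the flow for $\bar f$.
If $\|\phi\|_\infty/\lambda$ is small, then $\rho=\sigma/\nu$ is uniformly close to $1$.
Hence $\lambda f'(\rho)=\phi-\bar\phi$ on $S$, and $\phi-\bar\phi<\lambda f'_\infty$ on $\R^d$.
By convexity, these conditions imply that $\sigma$ also solves \eqref{eq:D} for $f$, with the same value.
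By \eqref{eq:interp}, we have $\|\phi_t\|_\infty\le C_dA\,E(t)^{2/(d+2)}$.
So the flow for $\bar f$ is a flow for $f$ from the moment when $E$ is small enough.
This proves i).
For ii), apply Theorem~\ref{thm:main}\,ii) to $\bar f$ and a compactly supported $\mu_0$, and restart the flow at a late time.
The support is still compact at that time because $u$ is bounded.
\end{proof}

\begin{remark}[Choice of the divergence]
For the Tsallis-$\alpha$ divergence, where $\alpha=1$ is the KL divergence, we get $\kappa=\alpha\lambda\cc/(1+\alpha\lambda\cc)$.
Within the range of Theorem~\ref{thm:main}\,ii), increasing $\alpha$ or $\lambda$ improves the exponent itself, which no constant rescaling of time can do.
For small $\lambda$, the tight flow has a strictly better exponent than the standard one.
This agrees qualitatively with the experiments in \cite{SNRS}, although these use finitely many particles in the plane and a different kernel.
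\end{remark}

%--------------------------------------------------------------------------
\section{Conclusions and Limitations}\label{sec:concl}
%--------------------------------------------------------------------------
Regularization by the Coulomb MMD removes the support restriction of $f$-divergences, in the sense that the flows converge to every bounded, compactly supported target.
For the standard formulation with small $\lambda$, the convergence is very slow.
The exponent is given by the capacity formula \eqref{eq:intro}, and the flow diverges in the Wasserstein distance.
Fixing the mass of $\sigma$ prevents the exponent from degenerating as $\lambda\to0$.

We have proved the exact rate only for small $\lambda$.
Some restriction is probably necessary.
A formal linearization, which we have not made rigorous, suggests that a shift of the outlier cloud evolves like $t^{\kappa-1/d}$ relative to its radius, so that the centered ball is unstable for $\kappa>1/d$.
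We do not know the sharp exponent in that range, which includes the tight flow, or for disconnected supports.
For the KL divergence, our results are local because we lack a global density bound.
Finally, the proofs rely on $-\Delta K=\delta_0$ and on bounded densities, so smooth kernels and empirical measures are not covered.
The inverse multiquadric kernel in three dimensions has a Coulomb tail and is the natural next case.

\end{document}
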